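# The Price of Correction in Barrier Frank-Wolfe

Claude

*Autonomous unpublished manuscript*

## Abstract

Barrier Frank-Wolfe maximizes the tree-reweighted (TRW) objective over the marginal polytope by alternating MAP calls with correction steps, which re-optimize over the vertices found so far. Its guarantees are linear in $1/\delta$ when the polytope is contracted by a fixed amount $\delta$, and linear in the size $\|\theta\|$ of the potentials when $\delta$ is adaptive. We show that neither exponent can be improved. On binary models of polylogarithmic size, the two variants need $\delta^{-1+o(1)}$ and $\|\theta\|^{1-o(1)}$ MAP calls to reach constant accuracy. With no contraction, the algorithm can spend $2^{N^{\Omega(1)}}$ calls on a model with $N$ variables and polynomially bounded potentials while gaining almost nothing over its first call. The correction step causes all three lower bounds: deleting it makes the first two counts polylogarithmic and the third polynomial.

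## 1 Introduction

Marginal inference in Markov random fields (MRFs) can be approached through repeated maximum a posteriori (MAP) inference. The TRW objective (Wainwright et al., 2005) is concave, and its maximum bounds the log-partition function from above. When it is maximized over the marginal polytope with Frank-Wolfe, each linear subproblem is a MAP call (Sontag and Jaakkola, 2007; Belanger et al., 2013). These calls are expensive, so it is natural to re-optimize over all previous answers before making a new one. In the usual analysis this *correction step* can only help, since it makes at least as much progress as a line search.

Krishnan, Lacoste-Julien and Sontag (2015), henceforth KLS, observed that correction can slow convergence on the TRW objective. They hypothesized that it moves the iterates close to the boundary, where gradients are less informative. Their Barrier Frank-Wolfe algorithm therefore keeps the iterates in a contraction of the polytope. Its guarantees contain a factor $1/\delta$ or $\|\theta\|$, inherited from the worst-case curvature of the entropy.

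This leaves two questions. First, the gradient of the entropy grows only logarithmically near the boundary, so could these factors be replaced by their logarithms? Second, how much harm can correction do?

**Contributions.** We answer both questions. The table gives the number of MAP calls needed for constant accuracy on the models that we construct.

| Variant | Number of variables | With correction | Without correction |
|---|---|---|---|
| Fixed $\delta$ | $\mathrm{polylog}(1/\delta)$ | $\delta^{-1\pm o(1)}$ | $\mathrm{polylog}(1/\delta)$ |
| Adaptive $\delta$, $\lVert\theta\rVert\le\Theta$ | $\mathrm{polylog}\,\Theta$ | $\Theta^{1\pm o(1)}$ | $\mathrm{polylog}\,\Theta$ |
| $\delta=0$ | $N$ | at least $2^{N^{1/36}}$ | $\mathrm{poly}(N)$ |

The lower bounds use the standard initialization, an exact MAP oracle, and the complete graph with uniform edge appearance probabilities. They hold for every tie-breaking rule, and for exact as well as approximate correction. The last column follows from a convergence theorem for all pairwise MRFs on connected graphs.

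## 2 Background

**Markov Random Fields:** We consider pairwise MRFs on a connected graph with $N\ge2$ variables, each with at most $q$ states. We identify an assignment $x$ with its vertex of the marginal polytope $\mathcal M$ and write $\theta(x)=\langle\theta,x\rangle$. The partition function is $Z$, and $u_0$ is the marginal vector of the uniform distribution. We use the norm $\|\theta\|=\sum_c\max_{x_c}|\theta_c(x_c)|$, where the sum is over nodes and edges.

**Tree-Reweighted Objective:** Let $\rho_{ij}$ be the edge probabilities of a random spanning tree $\mathcal T$. The objective is
$$F(\mu)=\langle\theta,\mu\rangle+\sum_iH(\mu_i)-\sum_{ij}\rho_{ij}I(\mu_{ij}),$$
where $H$ is entropy and $I$ is mutual information. Its maximum $F^*$ over $\mathcal M$ is at least $\log Z$.

At a point $\mu$ with positive entries, the *score* of $v\in\mathcal M$ is $S(v)=F(\mu)+\langle\nabla F(\mu),v-\mu\rangle$. For an assignment,
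$$S(x)=\theta(x)-\sum_i\log\mu_i(x_i)-\sum_{ij}\rho_{ij}\log\frac{\mu_{ij}(x_i,x_j)}{\mu_i(x_i)\mu_j(x_j)}.\tag{1}$$
Equivalently, $S(x)=\theta(x)-\mathbb E\log p_{\mathcal T}(x)$, where $p_{\mathcal T}$ is the tree distribution with marginals $\mu$. The probability $p_{\mathcal T}(x)$ lies between the product and the minimum of its edge marginals. Hence
$$0\le\frac1N\sum_{ij}\rho_{ij}\log\frac1{\mu_{ij}(x_i,x_j)}\le S(x)-\theta(x)\le\sum_{ij}\rho_{ij}\log\frac1{\mu_{ij}(x_i,x_j)}.\tag{2}$$

**Barrier Frank-Wolfe:** We study the inner loop of Algorithm 2 of KLS, in which $\rho$ is fixed, without its optional local search. It starts from $\mu^{(0)}=u_0$, $V=\{u_0\}$ and $\delta=\delta^{\rm init}\le1/4$. Iteration $k$ proceeds as follows.

1. Compute a vertex $s$ maximizing $S$. Set $g=S(s)-F(\mu^{(k)})$ and $g_u=S(u_0)-F(\mu^{(k)})$.
2. In the adaptive variant, if $g_u<0$ and $\tilde\delta:=g/(-4g_u)<\delta$, replace $\delta$ by $\min\{\tilde\delta,\delta/2\}$. Denote the current value by $\delta^{(k)}$.
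3. Do an exact line search towards $(1-\delta)s+\delta u_0$, and add $s$ to $V$.
4. *Correction:* approximately maximize $F$ over $(1-\delta)\operatorname{conv}V+\delta u_0$.

The suboptimality is $h_k=F^*-F(\mu^{(k)})$. Since $g\ge h_k$, lower bounds on $h_k$ also prevent termination on a small gap. We therefore omit the stopping test.

Correction returns $\mu=(1-\delta)\sum_{v\in V}\alpha_vv+\delta u_0$ for convex weights $\alpha$. Call $v$ *active* if $\alpha_v>0$. A *corrective run* is any run in which each correction does not decrease $F$ and returns a point with positive entries at which
$$S(v)\le S(v')+2\qquad\text{for all }v\in V\text{ and all active }v'.\tag{3}$$
This covers exact correction. It also covers the away-step routine of KLS (their Algorithm 3), run to any tolerance at most $1$.

**Known Guarantees:** For binary models with $\|\theta\|\le\Theta$, Lemma E.5 of KLS gives, for fixed $\delta$,
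$$h_k\le\frac{128N}{\delta(k+2)}+O\big(\delta\Theta+\delta N\log(1/\delta)\big).\tag{4}$$
For adaptive $\delta$, the master inequality in the proof of their Theorem D.6 gives
$$h_{k+1}\le\Big(1-\frac\gamma2\Big)h_k+\frac{32N\gamma^2}{\min\{h_k/(16\Theta),\delta^{\rm init}\}}\qquad\text{for all }\gamma\in[0,1].\tag{5}$$
Thus $O(N\Theta)$ calls suffice for $h_k\le1$ when $\delta^{\rm init}\ge1/\Theta$.

## 3 Lower Bounds over Contractions of the Marginal Polytope

**Motivation:** Small marginals can make a useless assignment attractive to the MAP solver. A tiny weight on that assignment multiplies those marginals by a constant and removes the attraction. Without correction this cannot happen often, because a step of size $\gamma$ leaves each marginal at least $1-\gamma$ times as large as before. Correction, however, can withdraw the weight later. We use this to make the small marginals simulate a counter.

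In the next three theorems the graph is complete and $\rho_{ij}=2/N$.

**Fixed $\delta$:** The first result matches (4) up to a factor $\delta^{-o(1)}$.

**Theorem 3.1 (Lower bound for fixed $\delta$).** *For every sufficiently small $\delta>0$ there is a binary MRF with $N\le\log^{36}(1/\delta)$ and $\|\theta\|\le N^4$ on which every corrective run with contraction $\delta$ satisfies*
$$h_k\ge\tfrac12N^{1/9}>1\qquad\text{for all }k\le\delta^{-1+o(1)}.$$

**Adaptive $\delta$:** The second result matches the bound $O(N\Theta)$ up to a factor $\Theta^{o(1)}$. In particular, the number of calls made by the adaptive algorithm is not polynomial in $N$ and $\log\|\theta\|$.

**Theorem 3.2 (Lower bound for adaptive $\delta$).** *For every sufficiently large $\Theta$ there is a binary MRF with $N\le\log^{36}\Theta$ and $\|\theta\|\le\Theta$ on which every adaptive corrective run with $\delta^{\rm init}\in[1/\Theta,1/4]$ satisfies*
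$$h_k\ge\tfrac12N^{1/9}>1\qquad\text{for all }k\le\Theta^{1-o(1)}.$$

**No Contraction:** Without the barrier, the error stays close to $N\log q$, which is the largest error possible after the first iteration. This happens on a model where the TRW bound itself is accurate.

**Theorem 3.3 (Lower bound for $\delta=0$).** *For infinitely many $N$ there is an MRF with $q=N^9$ states and $\|\theta\|\le2N^7$ such that*
$$(N-1)\log q-2\le\log Z\le F^*\le N\log q,$$
*while every corrective run with $\delta=0$ satisfies $F(\mu^{(k)})\le1$ for all $k\le2^{N^{1/36}}$.*

The proofs are in Apps. A–C. All three use a counter with $m$ digits in base $m+1$, which each MAP call decrements by one. In the binary case, consecutive digits use marginals that differ by a factor $O(m)$. The counter therefore fits above a contraction $\delta=m^{-(1+o(1))m}$, which gives the sharp exponent.

**Without Correction:** None of these effects survives the deletion of step 4.

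**Theorem 3.4 (Convergence without correction).** *Take any model and $\rho$ as in Sec. 2, with $\|\theta\|\le\Theta$ and $\Theta\ge2$, and let $0<\epsilon\le1$. Steps 1–3 reach $h_k\le\epsilon$ after a number of MAP calls that is polynomial in:*

*(a) $N$, $q$, $1/\epsilon$, $\log\Theta$ and $\log(1/\delta^{\rm init})$, if $\delta$ is adaptive, or is fixed with $0<\delta\le\epsilon/(8\Theta)$;*

*(b) $N$, $q$, $1/\epsilon$ and $\Theta$, if $\delta=0$.*

The proof is in App. D. Long steps improve the objective, and short steps decrease a logarithmic barrier that appears only in the analysis.

## 4 Construction

Let $m$ be a sufficiently large integer and $N=m^{36}$. We define a *binary model*, with $(q,\beta)=(2,1)$, and a *multi-state model*, with $(q,\beta)=(N^9,N)$. Set
$$M=m^7,\quad W=m^5,\quad\eta=m^{-3},\quad C=e^{20\beta},\quad\delta_*=N^{-3}(mC^4)^{-m-1}.$$

**Blocks:** A block $c$ has a *width* $W_c$ and a *target mass* $\pi_c$, and consists of $W_cM$ variables. Blocks are disjoint. There are $m$ *digits*, each with $m$ *cells*. A cell in digit $j$ owns the following five blocks, where $\pi_j=N^{-3}(mC^4)^{-j}$.

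| Block | $p$ | $b$ | $a$ and $a'$ | $r$ |
|---|---|---|---|---|
| Width | $W$ | $1$ | $W$ | $1$ |
| Target mass | $\pi_j$ | $\pi_j/C$ | $\pi_j/C^2$ | $\pi_j/C^3$ |

The binary model also has $m^4$ *free variables*, and *delay blocks* $d_1,\dots,d_{m^2}$ with width $m^8$ and $\pi_{d_l}=2^{-l-2}+m^{-3}$.

**Patterns:** A pattern is one of the following sets of blocks.

- Each cell has five *wiring patterns*: $\{p,b\}$, $\{a,a',r\}$, $\{p\}$, $\{b,a\}$ and $\{b,a'\}$.
- For each cell $\xi$, and each set $T$ of cells in digits of smaller index, there is a *counting pattern* $(\xi,T)=\{b_\xi\}\cup\{r_{\xi'}:\xi'\in T\}$.
- Each delay block forms a *delay pattern* $\{d_l\}$.

Block $b$ stores a bit, and block $r$ reports it to later digits. The wiring makes the score of $r$ twice the score of $b$. When a bit changes, this amplification forces correction to withdraw all weight from the patterns that read its old value.

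**Admissible Assignments:** Each wiring or delay pattern is a *type*, and the counting patterns of one cell together form a type. There is also a default type and, in the binary model, an escape type. Each type has a *flag* variable. Flags, blocks and free variables form the *core*. It has $n=O(m^{17})$ variables, so $n^2\le N$. The remaining variables are *padding*.

An assignment in $\{0,1\}^N$ is *admissible* if exactly one flag equals $1$ and the other variables equal to $1$ are:

- none, for the default flag;
- exactly the variables of a pattern of the flagged type, for a pattern flag;
- any subset of the free variables, for the escape flag.

We write $o$ for the default assignment and identify each pattern with its assignment.

**Potentials:** Admissibility can be enforced by pairwise terms. Let $P(x)$ be the sum of:

- the quantity $(\text{number of raised flags}-1)^2$;
- the number of disagreeing pairs inside blocks;
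- the number of pairs formed by a raised flag and a non-flag variable that differs from a value prescribed by that flag's type.

Then $P$ is a nonnegative integer and vanishes exactly on admissible assignments.

On $\{0,1\}^N$, let $\theta$ be $-\Lambda P$, for a parameter $\Lambda\ge\beta N^2$, plus these node potentials for state $1$:

- $\log\pi_c$ for each variable of block $c$, increased by $\beta\eta$ if $c$ is an $r$ block;
- $\beta M$ for each counting flag;
- $-1$ for the escape flag.

These potentials have norm at most $N^2\Lambda$ and satisfy
$$\theta(o)=0,\qquad-N^2\le\theta(x)<0\ \text{ for admissible }x\ne o,\qquad\theta(x)\le-\tfrac34\Lambda\ \text{ for other binary }x.\tag{6}$$

**Additional States:** In the multi-state model, take $\Lambda=N^3$ and call the states $2,\dots,q-1$ *extra*. Extend every potential table by zero. Add $-2N^2\Lambda$ on each edge with exactly one endpoint in an extra state. Finally, give variable $1$ potential $-1$ in state $2$, and potential $-N\log q-2\log(1/\delta_*)$ in the other extra states. Then $\|\theta\|\le2N^7$, and any assignment that mixes binary and extra states has $\theta(x)\le-\Lambda$.

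In both models $o$ is the unique maximizer of $\theta$, so the first MAP call returns $o$. Substantial further progress requires escape assignments or extra states. We will show that the solver returns neither while the counter is running.

### Related Work on Lower Bounds for Corrective Methods

The classical Frank-Wolfe lower bounds count the vertices needed to represent a good solution (Jaggi, 2013; Lan, 2013). By Carathéodory's theorem, such counts exceed the dimension by at most one. Our bounds are superpolynomial in the dimension.

Fully corrective Frank-Wolfe is dual to a variant of Kelley's cutting-plane method (see Zhou et al., 2018). The closest precedent for our results is the exponential example for Kelley's method in Nesterov (2004, Sec. 3.3.2). That example has no strongly convex regularizer, and its objective can be designed freely. Here the nonlinear part of the objective and the polytope are both prescribed, and we choose only the linear term.

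De Loera et al. (2018) prove that Wolfe's minimum-norm-point method can take exponentially many steps. Their result concerns exact termination under the minimum-norm insertion rule, whereas ours concerns constant accuracy under linear optimization. Polynomial lower bounds are known for regularized cutting-plane methods (Zhang et al., 2010) and for full correction on strongly convex sets (arXiv:2612.16902).

We borrow the idea of making an algorithm simulate a counter from lower bounds for pivoting rules (Klee and Minty, 1972; Friedmann et al., 2011). The telescoping of log-marginals in App. D resembles the analysis of sequential probability estimators (Krichevsky and Trofimov, 1981).

## 5 Discussion

The barrier of KLS is needed once correction is used, and their analysis gives the correct exponents of $1/\delta$ and $\|\theta\|$. Without correction, both dependences become polylogarithmic. Any argument for this improvement must use more than the progress made in each iteration, since correction preserves that progress.

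Our examples are asymptotic, and we have not optimized the exponent $36$. They show that the mechanism suggested by KLS can occur, but not that it is typical. We do not address the optimal dependence on the accuracy. Whether Theorem 3.3 holds for binary or tree-structured models remains open.

## A Preliminaries

### A.1 Summary and Notation

This appendix reduces the scores to one number per block. App. B analyzes the counter, App. C proves the lower bounds, and App. D proves Theorem 3.4.

Set $L=\beta m^2$ and $\nu=m^{-4}$. Note that $\log(1/\delta_*)=O(m\log m+\beta m)=o(L)$.

Write an iterate of a corrective run as $\mu=w_0u_0+\sum_sw_ss$, where $w_s=(1-\delta)\alpha_s$ for the vertices $s\in V$. The iterate is *clean* if $V$ consists of $u_0$, $o$ and patterns. It is *regular* if it is clean and
$$q^3e^{-L}\le w_0\le\delta_*.$$

At a clean iterate, let $t_c$ be the total weight of the patterns containing block $c$. With $\kappa=2(N-n)/N\in[1,2]$, define
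$$\psi(t)=-\log(t+w_0/q)+\kappa\log\frac{t+w_0/q}{t+w_0/q^2},$$
$$z_c=\frac{\psi(t_c)-\psi(1-w_0-t_c)+\log\pi_c}{\beta},\qquad y_c=W_cz_c.$$
The *value* of a wiring or delay pattern is $\sigma(s)=\sum_{c\in s}y_c$. The value of a counting pattern is
$$\sigma(\xi,T)=1+y_{b_\xi}+\sum_{\xi'\in T}(\eta+y_{r_{\xi'}}).$$

### A.2 Scores and Masses

**Lemma A.1 (Scores).** *At a clean iterate with $w_0\ge q^3e^{-L}$:*

1. *$|z_c|\le2m^2$, and $t_c\le t_{c'}$ implies $z_c\ge z_{c'}+\beta^{-1}\log(\pi_c/\pi_{c'})$.*
2. *Every pattern satisfies $|S(s)-S(o)-\beta M\sigma(s)|\le4L$.*
3. *If $\max\sigma\ge3/4$, the MAP call returns a pattern of value at least $\max\sigma-2\nu$.*

*Proof.* On $[0,1-w_0]$ the function $\psi$ is nonnegative and decreasing, and $\psi(0)\le\log(q^3/w_0)\le L$. This gives part 1.

Let $x$ be admissible. For a core variable $i$, let $t_i(x_i)$ be the total weight of the vertices in $V$ that agree with $x$ at $i$. For every padding variable $j$,
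$$\mu_i(x_i)=t_i(x_i)+w_0/q,\qquad\mu_{ij}(x_i,0)=t_i(x_i)+w_0/q^2.$$
Substituting in (1) gives
$$S(x)=\theta(x)+\sum_{i\text{ in the core}}\psi(t_i(x_i))+E(x)+\text{const},$$
where $E$ collects the edges inside the core. Each logarithm in $E$ has absolute value at most $L$, so $|E|\le n^2L/N\le L$. A pattern differs from $o$ in its blocks and in two flags. Each flag changes the sum of the $\psi$ terms by at most $L$, which proves part 2.

Next we show that every assignment that is not a pattern has score at most $S(o)+\beta M/2$. Recall from (2) that $S(o)\ge0$.

- An escape assignment has score at most $S(o)+(m^4+4)L$, by the same formula.
- An inadmissible binary assignment or a mixed assignment has score at most $-\frac34\Lambda+NL<0$, by (2).
- For an assignment using only extra states, (1) gives
$$S(x)=\theta(x)+N\log q+\log(1/w_0).\tag{7}$$
This is at most $2L$, since $\beta=N$ in the multi-state model.

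As $4L\le\nu\beta M$, part 3 follows from part 2. ∎

**Lemma A.2 (Masses).** *At a regular iterate:*

1. *$t_c=0$ implies $z_c\ge18$. For a block of a cell, $t_c\le e^{-4\beta}\pi_c$ implies $z_c\ge2$, and $t_c\ge e^{5\beta}\pi_c$ implies $z_c\le-3$.*
2. *The weight of $o$ is at least $1/2$. In the multi-state model it is at least $1-2N^{-2}$.*
3. *Every pattern in $V$ has value at most $\nu$, and every active pattern has value at least $-\nu$.*

*Proof.* For $t\ge w_0$ we have $-\log\frac32\le\psi(t)+\log t\le2\log\frac32$. Consequently,
$$|\psi(t)-\psi(1-w_0-t)+\log t|\le2\qquad\text{for }w_0\le t\le1/10.$$
Apply this at $\pi_c/C$, $e^{-4\beta}\pi_c$ and $e^{5\beta}\pi_c$. Monotonicity then gives part 1.

Since $o\in V$ and $4L+2\le\nu\beta M$, condition (3) and Lemma A.1 give $\sigma(s)\ge-\nu$ for every active pattern. Multiply by $w_s$ and sum over the wiring and counting patterns. Every pattern contains a block and $1+m^2\eta+\nu\le2$, so
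$$\sum_ct_c(y_c+2)\ge0,$$
where the sum is over the $5m^2$ blocks of cells. A block with $t_c\ge e^{5\beta}\pi_c$ has $y_c+2\le-1$. Every other block has $t_c\le N^{-3}$ and $y_c+2\le3m^7$. Therefore
$$\sum_ct_c\le5m^2N^{-3}(1+3m^7)\le N^{-2}.$$

It remains to bound the weight of the delay patterns. For $q=2$,
$$\psi(t)\le\log\frac{t+w_0/2}{(t+w_0/4)^2}\le-\log t.\tag{8}$$
An active delay pattern has $z_d\ge-\nu$, and hence $t_d\le e^\nu\pi_d$. These weights sum to at most $e^\nu(1/4+1/m)\le1/3$. This proves part 2.

In particular, $o$ is active. Applying (3) with $v'=o$ completes part 3. ∎

## B The Counter

Call the delay patterns and the patterns $\{p,b\}$ and $\{a,a',r\}$ *primary*. They partition the blocks. We use Lemma A.2(3) throughout without further reference.

**Lemma B.1 (One-sided bounds).** *Suppose the iterate is regular and $V$ contains all primary patterns. In every cell:*

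1. *$\{p\}$ is active or $y_p\ge9$.*
2. *$\{b,a\}$ is active or $y_a\ge6$, and likewise for $a'$.*
3. *$y_b\le2\nu$ and $y_r\le7\nu$, and every counting pattern of the cell has value at most $y_b+5/4$.*
4. *$\{p,b\}$ or some counting pattern of the cell is active.*

*Proof.* Suppose $\{p\}$ is not active. If $\{p,b\}$ is not active either, then $t_p=0$ and $y_p\ge18$. Otherwise $t_p\le t_b$, so $z_p\ge z_b+20$. Together with $Wz_p+z_b\ge-\nu$, this gives $(W+1)z_p\ge20-\nu$. Hence $y_p\ge9$.

Suppose $\{b,a\}$ is not active. If $\{a,a',r\}$ is not active either, then $t_a=0$ and $y_a\ge18$. Otherwise $t_a\le t_{a'}$ and $t_a\le t_r$, so $z_a\ge z_{a'}$ and $z_a\ge z_r+20$. Together with $Wz_a+Wz_{a'}+z_r\ge-\nu$, this gives $(2W+1)z_a\ge20-\nu$. Hence $y_a\ge6$.

Parts 1 and 2 and the upper bounds on primary patterns now give, in order,
$$y_p\ge-\nu,\qquad y_b\le2\nu,\qquad y_a,y_{a'}\ge-3\nu,\qquad y_r\le7\nu.$$
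Since $m^2(\eta+7\nu)\le1/4$, part 3 follows.

If part 4 fails, then $t_b\le t_a+t_{a'}$. But Lemma A.2(1) and the last display give $t_b>e^{-4\beta}\pi_b$ and $t_a,t_{a'}<e^{5\beta}\pi_b/C$, a contradiction. ∎

We define the state of each cell by induction on its digit. A cell $\xi$ is *low* if $V$ contains a counting pattern $(\xi,T)$ in which every cell of $T$ is high. Otherwise it is *high*.

**Lemma B.2 (Stored bits).** *Suppose the iterate is regular and $V$ contains all wiring and delay patterns. Then a high cell has $|y_b|\le2\nu$ and $|y_r|\le7\nu$. A low cell has $y_b\le-1+\nu$ and $y_r\le-2+5\nu$.*

*Proof.* Now $|y_p|\le\nu$, so parts 3 and 4 of Lemma B.1 give $y_b\ge-3/2$ in every cell. Therefore $y_a,y_{a'}\le2$. By part 2 of that lemma, $\{b,a\}$ and $\{b,a'\}$ are active.

The pattern $\{a,a',r\}$ is active too. Otherwise all the mass of $r$ comes from counting patterns of later digits. If the cell is in digit $j$, Lemma A.2(1) then gives
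$$t_r\le\sum_{\xi\text{ in later digits}}t_{b_\xi}\le e^{5\beta}m\sum_{j'>j}\frac{\pi_{j'}}C\le\frac{2e^{5\beta}\pi_r}{C^2}.$$
This forces $y_r\ge2$, contradicting Lemma B.1(3).

The three active patterns have values in $[-\nu,\nu]$. Subtracting the first two from the third yields
$$|y_r-2y_b|\le3\nu.\tag{9}$$

We now induct on the digit. Suppose $\xi$ is low, with witness $(\xi,T)$. Each cell of $T$ contributes at least $\eta-7\nu\ge0$ to its value, so $y_b\le-1+\nu$.

Suppose $\xi$ is high. Every $(\xi,T)\in V$ has a low cell in $T$, so its value is at most $2\nu+5/4-2+5\nu<-\nu$. None of these patterns is active. By Lemma B.1(4), $\{p,b\}$ is active, and hence $|y_b|\le2\nu$.

In both cases, (9) gives the claim about $y_r$. ∎

**Lemma B.3 (Length of the run).** *Suppose some iterate is regular and $V$ then contains no wiring or counting pattern. Suppose also that every later clean iterate is regular. Then the next $(m+1)^m$ MAP calls all return patterns.*

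*Proof.* The run passes through three stages. In each we use Lemma A.1(3) to identify the returned vertex.

**Stage 1.** Suppose all patterns in $V$ are primary and some primary pattern is missing. Its blocks have zero mass, so its value is at least $18W$. The solver thus returns a pattern $s\notin V$ of value at least $17W$. We claim that $s$ is primary.

Suppose not. Then $s$ has at most one block of width $W$, and all other terms of its value total at most $3m^4$. A block of width $W$ whose primary pattern is in $V$ has $y_c\le3m^2$. For $a$ and $a'$ this uses $t_a=t_{a'}$, which holds in this stage. So $s$ contains a block of width $W$ whose primary pattern is missing. There are two cases.

- If $s=\{p\}$, the value of $\{p,b\}$ is larger by $y_b\ge18$.
- If $s=\{b,a\}$, the value of $\{a,a',r\}$ is larger by $y_{a'}+y_r-y_b\ge18W-2m^2$. The case $s=\{b,a'\}$ is symmetric.

Both contradict Lemma A.1(3). Hence the solver adds primary patterns until none is missing.

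**Stage 2.** Suppose $V$ contains all primary patterns and no counting pattern, and some cell has a missing wiring pattern. By Lemma B.1(4), $\{p,b\}$ is active in that cell. If $\{p\}$ is missing, its value is at least $9$. Otherwise $y_p\le\nu$ and $y_b\ge-2\nu$, so the missing pattern $\{b,a\}$ or $\{b,a'\}$ has value at least $5$. Counting patterns have value less than $2$. Hence the solver adds wiring patterns until none is missing.

**Stage 3.** Lemma B.2 now applies. Let $D_j$ be the number of high cells in digit $j$. Initially $D=(m,\dots,m)$.

Suppose some cell $\xi_0$ is high. Then $\sigma(\xi_0,\emptyset)\ge1-2\nu$, so the solver returns a counting pattern $(\xi,T)$ of value at least $1-4\nu$. Counting patterns of low cells have value at most $1/4+\nu$, so $\xi$ is high. Let $j$ be its digit. Three modifications would each raise the value by more than $2\nu$:

- removing a low cell from $T$ gains at least $1$;
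- adding a missing high cell of an earlier digit gains at least $\eta-7\nu$;
- passing to $(\xi',T\cup\{\xi\})$, for a high cell $\xi'$ of a later digit, gains at least $\eta-11\nu$.

So none is available. Thus $j$ is the last digit with $D_j>0$, and $T$ is exactly the set of high cells in earlier digits.

We show by induction that each such call decrements $D$, read as a number in base $m+1$. Adding $(\xi,T)$ makes $\xi$ low and changes no other cell in digits up to $j$. The new prefix $(D_1,\dots,D_j)$ is therefore lexicographically smaller than at every earlier time.

Consider any $(\xi',T')\in V$ with $\xi'$ in a digit after $j$. The set $T'$ contains all cells in digits up to $j$ that were high when this pattern was added. One of those digits now has fewer high cells, so $T'$ contains a low cell. Hence every cell in a digit after $j$ is now high. The counter has moved from $(\dots,D_j,0,\dots,0)$ to $(\dots,D_j-1,m,\dots,m)$, as claimed.

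Stage 3 lasts $(m+1)^m-1$ calls, and the earlier stages last at least one. ∎

## C Proofs of the Lower Bounds

### C.1 Properties of the Binary Model

Here $\log(1/\delta_*)=(1+o(1))m\log m$, so $(m+1)^m=\delta_*^{-1+o(1)}$. Also $\delta_*^3\ge8e^{-L}$. Put $\bar\Lambda=-\langle\theta,u_0\rangle$. Almost all assignments are inadmissible, so (6) gives $\Lambda/2\le\bar\Lambda\le N^2\Lambda$.

**Lemma C.1.** *In the binary model, let $\mu^{(k)}$ be clean and $\delta^{(k-1)}\ge\delta_*^3$. Then $w_0=\delta^{(k-1)}$. If also $\delta^{(k-1)}\le\delta_*$, then $\mu^{(k)}$ is regular and $h_k\ge m^4/2$.*

*Proof.* Since $w_0\ge\delta^{(k-1)}$, (2) gives $S(u_0)\le-\bar\Lambda+NL<S(o)-2$. By (3), $u_0$ is not active, so $w_0=\delta^{(k-1)}$. This also proves the claim of regularity.

At a regular iterate, obtain $\mu'\in\mathcal M$ by moving weight $1/2$ from $o$ to the uniform distribution on escape assignments. Lemma A.2(2) allows this. The linear term drops by $1/2$. Each free marginal moves from $w_0/2$ to $1/4+w_0/2$, gaining at least $0.55$ in entropy. Two flags lose at most $\log2$ each, and the other node marginals do not change.

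The mutual information terms of $\mu'$ total at most $2$. Indeed, edges inside the core contribute at most $n^2/N\le1$. The other edges contribute at most $N$ times the entropy of a padding variable, which is $o(1)$ in total because $w_0\le N^{-3}$. Therefore
$$F(\mu')-F(\mu^{(k)})\ge0.55m^4-4\ge m^4/2.\qquad∎$$

### C.2 Fixed $\delta$

*Proof of Theorem 3.1.* Take the largest $m$ with $\delta_*\ge\delta$, and set $\Lambda=N^2$. Then $\delta=\delta_*^{1+o(1)}$, $m\le\log(1/\delta)$ and $\|\theta\|\le N^4$.

The iterate $\mu^{(1)}$ is clean. By Lemma C.1, every clean iterate is regular and has suboptimality at least $m^4/2=N^{1/9}/2$. Lemma B.3 keeps the iterates clean for $(m+1)^m=\delta^{-1+o(1)}$ further calls. Finally, $h_0\ge h_1$. ∎

### C.3 Adaptive $\delta$

*Proof of Theorem 3.2.* Take the largest $m$ with $N^5/\delta_*\le\Theta$, and set $\Lambda=N^3/\delta_*$. Then $\|\theta\|\le\Theta=\delta_*^{-1-o(1)}$ and $m\le\log\Theta$. At $u_0$ we have $g_u=0$, so $\delta^{(0)}=\delta^{\rm init}\ge\delta_*^3$.

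Consider a clean iterate $\mu^{(k)}$ with $w_0=\delta^{(k-1)}\ge\delta_*^3$. By (2) and (6),
$$|F(\mu^{(k)})+w_0\bar\Lambda|\le N^2,\qquad0\le\max_xS(x)\le N^2,\qquad0\le S(u_0)+\bar\Lambda\le N^2.$$
Consequently,
$$|g-w_0\bar\Lambda|\le2N^2,\qquad\bar\Lambda/2\le-g_u\le2\bar\Lambda.$$

If $w_0>\delta_*$, then $w_0\bar\Lambda\ge N^3/2$, so $1\le g<2w_0\bar\Lambda$. In that case $\tilde\delta<w_0$ and the contraction is at least halved. If $w_0\le\delta_*$, then $g\ge1$ by Lemma C.1. In either case, any update gives
$$\delta^{(k)}\ge\tilde\delta/2\ge1/(16\bar\Lambda)\ge\delta_*^3.$$
By induction, every clean iterate has $w_0=\delta^{(k-1)}\ge\delta_*^3$.

We claim that the solver returns only delay patterns while $w_0>\delta_*$. At such a clean iterate, the halving gives $w_0\le2^{-k-1}$, and hence $k\le m^2$. At most $k-1$ delay patterns are in $V$, so some $\{d_l\}$ with $l\le k$ is missing. We have $\psi(0)\ge\log(4/w_0)$, and (8) gives $\psi(1-w_0)\le\log(4/3)$. Thus
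$$z_{d_l}\ge\log(3\pi_{d_l}/w_0)\ge\log(3/2).$$
This pattern has value at least $m^8/3$, whereas wiring and counting patterns have value at most $5m^7$. Lemma A.1(3) proves the claim.

The run therefore reaches a regular iterate before adding any wiring or counting pattern. Since $\delta$ never increases, all later clean iterates are regular. By Lemmas B.3 and C.1, the suboptimality is still at least $m^4/2$ after $(m+1)^m=\Theta^{1-o(1)}$ further calls. As $h_k$ is nonincreasing, the bound holds at all earlier iterates too. ∎

### C.4 No Contraction

*Proof of Theorem 3.3.* Use the multi-state model. There are $(q-2)^{N-1}$ assignments that use only extra states and have $x_1=2$. Each has potential $-1$, so $\log Z\ge(N-1)\log q-2$. Since $\theta(x)\le0$ for all $x$, we also have $F^*\le N\log q$.

We show that every clean iterate is regular. Its entries are positive and $\delta=0$, so $u_0$ is active. By (3),
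$$-2\le S(o)-2\le S(u_0)\le F(\mu)+2\le N\log q+2,\tag{10}$$
where we used that $F(\mu)$ is the weighted average of the active scores.

Put $\lambda=\log(1/w_0)$. By (7), an assignment that uses only extra states and has $x_1\ne2$ has score $\lambda-2\log(1/\delta_*)$. The other assignments have uniform probability at most $3N/q=3N^{-8}$. By (2), their scores have absolute value at most $2N^7+N(\lambda+2\log q)$. Averaging gives
$$S(u_0)=(1+o(1))\lambda-(2+o(1))\log(1/\delta_*),$$
uniformly in $\lambda$. With (10), this implies $\log(1/\delta_*)\le\lambda=O(Nm)$. Since $L=Nm^2$, the iterate is regular.

By Lemma B.3, the iterates stay regular for $(m+1)^m\ge2^{N^{1/36}}$ calls after the first. Each gives weight at least $1-2N^{-2}$ to $o$. Therefore
$$F(\mu)\le\sum_iH(\mu_i)=O(N^{-1}\log N)\le1.$$
The same bound holds at $k=0$ by monotonicity. ∎

## D Convergence without Correction

*Proof of Theorem 3.4.* Consider an iteration at $\mu$ with suboptimality $h>\epsilon$. Write $s_\delta=(1-\delta)s+\delta u_0$, $d=s_\delta-\mu$ and $\phi(t)=F(\mu+td)$. Let $\gamma$ be the step size and $\mu^+=\mu+\gamma d$.

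We have
$$\phi'(0)=(1-\delta)g+\delta g_u\ge g/2\ge h/2.$$
For fixed $\delta$, this follows from $g_u\ge-2\Theta$ (KLS, Lemma E.4). For adaptive $\delta$ it is their Lemma D.2, and their Lemma D.4 also gives $\delta\ge\min\{\delta^{\rm init},\epsilon/(16\Theta)\}$.

We use two concavity properties.

- **(P1)** $\sum_{ij}\rho_{ij}H(\mu_{ij})-F(\mu)$ is concave, because $\sum_j\rho_{ij}\ge1$ for every $i$.
- **(P2)** $F(\mu)-H(\mu_i)$ is concave for every $i$. To see this, root each spanning tree at $i$ and use the concavity of conditional entropy.

Set $A=Nq^2$ and $\tau=\epsilon/(16A)$, and define
$$\Psi(\mu)=-\sum_{ij}\rho_{ij}\sum_{x_i,x_j}\log\mu_{ij}(x_i,x_j)\ge0.$$
A step is *short* if $\gamma<\tau$, and *long* otherwise.

### D.1 Short Steps

Here $\phi'(\gamma)=0$. By (P1), and because each $d_{ij}$ sums to zero,
$$\phi'(0)\le\sum_{ij}\rho_{ij}\sum_{x_i,x_j}d_{ij}(x_i,x_j)\log\frac{\mu^+_{ij}(x_i,x_j)}{(1-\gamma)\mu_{ij}(x_i,x_j)}.$$
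Every logarithm is nonnegative and every entry of $d$ is at most $1$. So the right side is at most $\Psi(\mu)-\Psi(\mu^+)+2A\tau$. Hence
$$\Psi(\mu^+)\le\Psi(\mu)-g/4.\tag{11}$$

### D.2 Long Steps

Let $\Delta=\max_id_i(s_i)$, attained at node $i$. By (P2) and the Cauchy–Schwarz inequality over the states other than $s_i$,
$$-\phi''(t)\ge\frac{\Delta^2}{1-(\mu+td)_i(s_i)}\ge\Delta^2.\tag{12}$$
If $\Delta\ge\tau$, a long step therefore gains at least $\tau^4/2$.

The line search also gains at least as much as the full step. Since $\mu$ lies in the contracted polytope, $(s_\delta)_{ij}\le\mu_{ij}$ at every entry other than $(s_i,s_j)$. By (P1),
$$\phi(1)-\phi(0)\ge\frac h2-\sum_{ij}\rho_{ij}\mathrm{KL}\big((s_\delta)_{ij}\,\|\,\mu_{ij}\big)\ge\frac h2-\sum_{ij}\rho_{ij}\log\frac{(s_\delta)_{ij}(s_i,s_j)}{\mu_{ij}(s_i,s_j)}.\tag{13}$$
Each numerator is at least $3/4$. By a union bound it exceeds its denominator by at most $2\Delta$. If $\Delta<\tau$, the last sum is thus at most $4N\tau$, and the gain is at least $h/4$.

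In summary, every long step gains at least $\min\{h/4,\tau^4/2\}=\tau^4/2$.

### D.3 Counting Steps for $\delta>0$

Let $\delta_{\min}=\min\{\delta^{\rm init},\epsilon/(16\Theta)\}$ and $\ell=\log(q^2/\delta_{\min})$. Then $0\le\Psi\le A\ell$. By (11), there are at most $4A\ell/\epsilon$ consecutive short steps.

The last sum in (13) is at most $N\ell$, so the gain is at least $h/4$ whenever $h\ge4N\ell$. Every long step therefore multiplies $h$ by at most $1-\tau^4/(8N\ell)$. Since $h_0\le2\Theta+N\log q$, this proves part (a).

### D.4 Counting Steps for $\delta=0$

Let $R=2\Theta+A$ and $\Phi=\Psi+R$. Since $h_0\le R$, there are at most $2R/\tau^4$ long steps.

The upper bound in (2) gives $g\le\Phi$. Averaging the lower bound over all assignments gives $g\ge g_u\ge\Psi/A-R$. Together with $g\ge\epsilon$, this implies $g\ge\epsilon\Phi/(3R^2)$. By (11), every short step decreases $\log\Phi$ by at least $\epsilon/(12R^2)$.

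It remains to bound the growth of $\Phi$. If $\Delta\le1/4$, then $\mu_{ij}(s_i,s_j)\ge1-2\Delta$ on every edge, and (2) gives $g\le4\Delta(\Theta+N)$. Hence $\Delta\ge\epsilon/(4R)$ in all cases.

For $\delta=0$, the first inequality in (12) reads $-\phi''(t)\ge\Delta/(1-t)$. Thus $\gamma<1$, so the iterates stay positive, and integration gives $\log\frac1{1-\gamma}\le g/\Delta$. Consequently,
$$\Phi(\mu^+)\le\Phi(\mu)+Ag/\Delta\le(5R^2/\epsilon)\,\Phi(\mu).$$
Initially $\Phi\le2R^2$, and always $\Phi\ge1$. The number of short steps is therefore at most
$$\frac{12R^2}{\epsilon}\Big(1+\frac{2R}{\tau^4}\Big)\log\frac{5R^2}{\epsilon},$$
which proves part (b). ∎
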